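\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewenvironment{proof}{\par\noindent{\bf Proof:}\ }%
  {\hfill\rule{1.2ex}{1.2ex}\par\medskip}

\newcommand{\xdl}{\mathcal{MTALC}(\mathcal{D}_x)}
\newcommand{\alcd}{\mathcal{ALC}(\mathcal{D})}
\newcommand{\rcc}{\mathcal{RCC}8}
\newcommand{\cda}{\mathcal{CDA}}
\newcommand{\cyc}{\mathcal{CYC}_t}
\newcommand{\I}{\mathcal{I}}
\newcommand{\TB}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\at}{\mathit{at}}
\newcommand{\sub}{\mathit{Sub}}
\newcommand{\ev}{\mathit{ev}}
\newcommand{\DC}{\mathit{DC}}
\newcommand{\EC}{\mathit{EC}}
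\newcommand{\PO}{\mathit{PO}}
\newcommand{\EQ}{\mathit{EQ}}
\newcommand{\TPP}{\mathit{TPP}}
\newcommand{\NTPP}{\mathit{NTPP}}
\newcommand{\TPPi}{\mathit{TPPi}}
\newcommand{\NTPPi}{\mathit{NTPPi}}
\DeclareMathOperator{\inter}{int}

\title{An elementary decision procedure for the $\alcd$
spatio-temporalisation with weakly cyclic TBoxes,\\
over $\rcc$, $\cda$ and $\cyc$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short, self-contained proof of Isli's theorem that
satisfiability of an $\xdl$ concept with respect to a weakly cyclic TBox is
decidable in nondeterministic exponential time. Concepts are interpreted over
infinite $k$-ary trees with serial roles, and eventualities as least fixed
points. The spatial Relation Algebra $x$ is any of the three in that theorem:
cardinal directions, cyclic ordering of orientations, or $\rcc$ (on nonempty
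regular closed sets, in a freely chosen topological space or in a fixed
Euclidean one). The proof has two steps. The spatial step replaces each $\rcc$
atom with a linear condition on two real numbers, solves these conditions one
variable at a time, and obtains regions by linear interpolation. The temporal
step checks all eventualities at once, by evaluating concepts upwards in finite
trees. No automata, patchwork theorem or compactness theorem are needed. The
resulting procedure runs in deterministic exponential time, which is optimal.
\end{abstract}

\section{Introduction}

Temporal logics describe how a situation evolves, and qualitative spatial
calculi describe how objects are placed relative to one another. To reason about
spatial change, Isli \cite{Isli03} combined the two within the description logic
$\alcd$ \cite{BH91}. In the resulting family $\xdl$, roles lead from a time point
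to its immediate successors, and the predicates come from a spatial Relation
Algebra (RA) $x$. Temporal operators such as \emph{always} and \emph{until} are
defined recursively in weakly cyclic Terminological Boxes (TBoxes).

The main result of \cite{Isli03} is that, for $x\in\{\rcc,\cda,\cyc\}$,
satisfiability of a concept with respect to (w.r.t.) such a TBox is decidable in
nondeterministic exponential time. Any proof meets two difficulties. The spatial
constraints in a model form an infinite Constraint Satisfaction Problem (CSP),
which has to be solved; and eventualities must not be postponed for ever.

Our goal is to overcome both by direct arguments. We treat the whole language,
with general and functional roles, feature chains of any length, unrestricted
negation, and recursion under any number of quantifiers. The procedure we obtain
is deterministic and runs in exponential time (Corollary~\ref{main}). Its
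correctness proof quotes nothing beyond the existence of least and greatest
fixed points of monotone maps.

\subsection{Deciding satisfiability without automata: an overview}

At each node of a tree we record the spatial relations between the finitely
many objects that the input can name from that node. Suppose that adjacent
records agree. Points and orientations can then be chosen greedily, node after
node. Regions cannot: if we happen to choose $X=Y\cup Z$, then no later region
inside $X$ can avoid both $Y$ and $Z$, although the relations between $X$, $Y$
and $Z$ may allow it. We therefore choose \emph{numbers}, reading ``tangential
proper part'' as $\alpha\le\beta$, ``externally connected'' as
$\alpha+\beta\le0$, and so on. For numbers the greedy choice works. Their
solutions form a convex set, and along a suitable polygonal line in this set each
variable becomes a function on $\R$. The closure of the set where that function
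is positive is the required region (Section~\ref{space}).

For the eventualities, note that what holds at a node is a monotone function of
what holds at its children. Take a finite tree whose nodes carry sets of concepts
claimed to be true. Erase the claims at the leaves and recompute upwards. If the
whole claim at the root is recovered, it did not depend on a promise made at the
leaves. A model is obtained by stacking such trees (Section~\ref{time}).

\subsection{Related work}

\subsubsection{The original proof}
The argument of \cite{Isli03}, revised in \cite{Isli20a,Isli20b}, passes through
two disjunctive normal forms, a weak alternating automaton with constraints, its
simulation by a nondeterministic automaton, and regular runs. We use none of its
lemmas. In particular, we do not fold the infinite CSP onto a finite tree as its
Discussion~1 does. On Example~\ref{ex}, which is satisfiable, that folding
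produces a cycle of proper inclusions.

\subsubsection{Approaches based on patchwork and compactness}
Recording complete local networks, or \emph{frames}, and extending solutions
greedily is the method of Balbiani and Condotta \cite{BC02} and of Demri and
D'Souza \cite{DD07}. Our treatment of points and orientations is an instance of
it. Lutz and Mili\v{c}i\'c \cite{LM07} proved decidability with general TBoxes
for $\omega$-admissible domains, in which finite networks can be patched together
and compactness holds. Under such hypotheses, exponential-time bounds were
obtained by Borgwardt, De Bortoli and Koopmann \cite{BDK24} with type
elimination, and by Demri and Gu \cite{DG26} with constraint automata. The
description logics of these three papers have no eventualities.

For $\rcc$, the statement of our Theorem~\ref{realise} follows from known
results. These rest on the completeness of path consistency for atomic networks
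\cite{RN99} and on the realisation of countable networks, which Lutz and Wolter
\cite{LW06} derive from first-order compactness and fork frames; see also
\cite{BW11,Huang12}. Like the fork construction, ours provides separate witnesses
for each pair of regions. We have not seen the proof by linear inequalities
elsewhere.

\subsubsection{Approaches to eventualities}
Type elimination is due to Pratt \cite{Pratt79}, and the stacking of finite
fragments is taken from Emerson and Halpern \cite{EH85}. Our recomputed sets play
the part of the breakpoint sets of Miyano and Hayashi \cite{MH84}. The closest
procedure is that of Hausmann, Schr\"oder and Egger \cite{HSE16} for the
alternation-free $\mu$-calculus. It computes a nested fixed point of the same
shape as ours, but tracks deferred formulas through tableau rules, and its proof
imports the finite model property. Evaluating upwards makes both unnecessary.

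The shortest route to the theorem that we can assemble from this literature is
the following: shorten the feature chains by introducing new features; translate
into an alternating automaton; remove alternation \cite{MH84}; reduce the
resulting constraint automaton to a B\"uchi tree automaton and test emptiness
\cite{DG26}; and justify that reduction by the above theory of $\rcc$, and by
greedy extension for the other two RAs. That route should also give deterministic
exponential time. Our contribution is thus the proof, which replaces the whole
route, including the results it quotes, by Sections~\ref{space} and~\ref{time}.

\subsection{Assumptions on time and space}

As in \cite{Isli03}, time is a full $k$-ary tree, for some finite $k\ge1$, and
every role is serial. For $\rcc$, the topological space may be chosen together
with the interpretation, or fixed to be $\R^h$ for some $h\ge1$. The proof starts
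from a model in any space and builds one in $\R^h$, so it covers both conventions.

\section{The three spatial RAs}\label{ras}

Each RA has a set $\Delta$ of objects, an arity $m\in\{2,3\}$, and finitely many
\emph{atoms}, which partition $\Delta^m$. We write $\at(o_1,\dots,o_m)$ for the
atom of a tuple. A \emph{predicate} is a set of atoms.

\subsection{The RA $\rcc$}
The objects are \emph{regions}: nonempty sets equal to the closure of their
interior. The atom $\at(X,Y)$ \cite{RCC92} is $\DC$ if $X\cap Y=\emptyset$; $\EC$
if $X$ and $Y$ meet but their interiors do not; and $\EQ$ if $X=Y$. If
$X\subsetneq Y$, it is $\NTPP$ when $X\subseteq\inter Y$, and $\TPP$ otherwise.
The converses of these two atoms are $\NTPPi$ and $\TPPi$. The remaining case is
$\PO$.

\subsection{The RA $\cda$}
The objects are the points of $\R^2$. In the projection-based model
\cite{Frank92} used in \cite{Isli03}, the atom of a pair of points records how
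they compare ($<$, $=$ or $>$) in each coordinate.

\subsection{The RA $\cyc$}
The objects are orientations, that is, angles modulo $2\pi$. The relation of
$\theta'$ to $\theta$ is \emph{equal}, \emph{left}, \emph{opposite} or
\emph{right} according as $\theta'-\theta$ lies in $\{0\}$, $(0,\pi)$, $\{\pi\}$
or $(\pi,2\pi)$. The atom of a triple lists these relations for its three pairs
\cite{IC00}.

Write $\theta=\varepsilon\pi+\lambda$, with \emph{half} $\varepsilon\in\{0,1\}$
and \emph{offset} $\lambda\in[0,\pi)$. The cases $\lambda'=\lambda$,
$\lambda'>\lambda$, $\lambda'<\lambda$ give \emph{equal}, \emph{left},
\emph{right} when the halves agree, and \emph{opposite}, \emph{right},
\emph{left} when they differ. So, once the halves are known, the relations and
the order of the offsets determine each other.

\section{The $\xdl$ description logics}

\subsection{Concepts and weakly cyclic TBoxes}

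We are given concept names, concrete features $g$, and roles $R$. Some roles are
\emph{abstract features} $f$, and the others are \emph{general}. A \emph{chain}
is a word $u=f_1\dots f_\ell g$ with $\ell\ge0$.

\begin{definition}[concepts]
Concepts are built with $\neg$, $\sqcap$, $\sqcup$, $\exists R$ and $\forall R$
from $\top$, $\bot$, the concept names, and the expressions
$\exists(u_1)\dots(u_m).P$, where the $u_i$ are chains and $P$ is a predicate.
These basic concepts and their negations are the \emph{literals}.
\end{definition}

\begin{definition}[weakly cyclic TBox]
A TBox is a finite set of axioms $B\doteq E_B$, where the $B$ are distinct
concept names, called \emph{defined}, and the $E_B$ are concepts. Each defined
name is declared to be an \emph{eventuality} or a \emph{noneventuality}. The TBox
is weakly cyclic if the relation ``$B_2$ occurs in $E_{B_1}$'' has no cycles other
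than loops, and each occurrence of $B$ in $E_B$ is \emph{guarded}, that is, lies
in the scope of some $\exists R$ or $\forall R$.
\end{definition}

\begin{example}\label{ex}
The noneventuality $B_1\doteq\exists(g)(fg).\{\NTPP\}\sqcap\exists f.B_1$
describes a region that grows for ever, such as $[-j-1,j+1]$ at time $j$. The
eventuality $B_2\doteq A\sqcup\exists f.B_2$ says that $A$ will hold. Its equation
alone does not say this, since it is also solved by making $A$ false and $B_2$
true everywhere.
\end{example}

\subsection{Semantics}

\begin{definition}[interpretation]
An interpretation $\I$ consists of a full $k$-ary tree and:
\begin{enumerate}
\item a set $A^\I$ of nodes for each concept name $A$, defined or not;
\item for each role $R$ and node $s$, a nonempty set of children of $s$, its
  \emph{$R$-successors}, which is a singleton if $R$ is an abstract feature;
\item a function $g^\I$ from nodes to $\Delta$ for each concrete feature $g$.
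\end{enumerate}
We put $(fu)^\I(s)=u^\I(t)$, where $t$ is the $f$-successor of $s$. The concept
$\exists(u_1)\dots(u_m).P$ holds at $s$ if
$\at(u_1^\I(s),\dots,u_m^\I(s))\in P$. Connectives and quantifiers have their
usual meaning, and $C^\I$ is the set of nodes where $C$ holds.
\end{definition}

An occurrence is \emph{positive} if it lies under an even number of negations.
Let $\gamma_B(X)$ be the set of nodes where $E_B$ holds when the positive
occurrences of $B$ are read as $X$, and everything else is read in $\I$. The map
$\gamma_B$ is monotone.

\begin{definition}[satisfiability w.r.t.\ a TBox]\label{sat}
$\I$ is a \emph{model} of a TBox $\TB$ if $B^\I$ is the least fixed point of
$\gamma_B$ for each eventuality $B$, and the greatest for each noneventuality
$B$. A concept $C$ is \emph{satisfiable} w.r.t.\ $\TB$ if $C^\I\ne\emptyset$ for
some model $\I$ of $\TB$.
\end{definition}

When $B$ occurs only positively in $E_B$, as in all examples of \cite{Isli03},
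this is the usual fixed point semantics \cite{Schild94}. Negative occurrences are
held fixed, as in stable models \cite{GL88}.

We now put all these conditions into one least fixed point, by marking the
occurrences that vary.

\begin{definition}[primed TBox]
Give each defined name $B$ a new copy $B'$. In a primed TBox, each $E_B$ is built
with $\sqcap$, $\sqcup$, $\exists R$ and $\forall R$ from literals (which contain
no primes) and guarded occurrences of primed names. For a family $X=(X_B)_B$ of
sets of nodes, let $D^{\I,X}$ be the set of nodes where $D$ holds when each $B'$
is read as $X_B$. Then $\I$ is a \emph{model} if $(B^\I)_B$ is the least fixed
point of
\[ \Gamma(X)=\bigl(E_B^{\I,X}\bigr)_B . \]
\end{definition}

A weakly cyclic TBox becomes a primed TBox of linear size as follows.
\begin{enumerate}
\item For an eventuality $B$, prime the positive occurrences of $B$ in $E_B$.
\item For a noneventuality $B$, take a new name $N$, and use the axioms
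  $B\doteq\neg N$ and $N\doteq\neg E$. Here $E$ is $E_B$ with $\neg N'$ in place
  of the positive occurrences of $B$.
\item Push all negations inwards. None remains in front of a primed name.
\end{enumerate}
Satisfiability is preserved. Indeed, $\Gamma$ acts on each component separately,
and the least fixed point of $X\mapsto\overline{\gamma_B(\overline X)}$ is the
complement of the greatest fixed point of $\gamma_B$.

\begin{remark}\label{readings}
In \cite{Isli03} the axioms are stated as equations, and eventualities are
enforced through the acceptance condition of an automaton. If a noneventuality is
only required to satisfy its equation, omit step~2; the rest of the proof is
unchanged. The automata themselves are covered in Section~\ref{automata}.
\end{remark}

\section{Solving the CSP of an infinite tree}\label{space}

Fix a finite set $U$ of chains such that $fu\in U$ implies $u\in U$. A
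\emph{network} on a set $V$ is a map $\sigma$ from $V^m$ to the atoms. A map
$\rho:V\to\Delta$ \emph{realises} it if
$\at(\rho(v_1),\dots,\rho(v_m))=\sigma(v_1,\dots,v_m)$ for all $v_1,\dots,v_m$.
In an $\rcc$ network we write $v\preceq w$ if $\sigma(v,w)\in\{\EQ,\TPP,\NTPP\}$,
and $v\parallel w$ if $\sigma(v,w)\in\{\DC,\EC\}$.

\begin{definition}[frame]
For $\cda$ and $\cyc$, a frame is a realisable network on $U$. For $\rcc$, it is
a network $\sigma$ on $U$ such that:
\begin{enumerate}
\item[(F1)] $\sigma(v,v)=\EQ$, and $\sigma(w,v)$ is the converse of $\sigma(v,w)$;
\item[(F2)] $v\preceq z\preceq w$ implies $v\preceq w$, with $\sigma(v,w)=\NTPP$
  if $\sigma(v,z)$ or $\sigma(z,w)$ is $\NTPP$;
\item[(F3)] $v\preceq z\parallel w$ implies $v\parallel w$, with
  $\sigma(v,w)=\DC$ if $\sigma(v,z)=\NTPP$ or $\sigma(z,w)=\DC$.
\end{enumerate}
A frame $\tau$ \emph{$f$-follows} a frame $\sigma$ if
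$\tau(u_1,\dots,u_m)=\sigma(fu_1,\dots,fu_m)$ whenever $fu_1,\dots,fu_m\in U$.
\end{definition}

Regions of any space satisfy (F1)--(F3); for (F3), recall that an open set which
misses the interior of a region misses the region. So every realisable network
on $U$ is a frame. The frames can be listed in time $2^{O(|U|^3)}$. For $\rcc$,
test the three conditions. For $\cda$ and $\cyc$ only the order of coordinates or
offsets matters, so it suffices to try coordinates in $\{1,\dots,|U|\}$, or angles
that are multiples of $\pi/|U|$.

\begin{definition}[code]
For $\cda$ and $\cyc$, a code of a network is a realisation of it. For $\rcc$,
let $H_r$ be the convex set of pairs $(\alpha,\beta)\in\R^2$ given by the table
\[
\begin{array}{c|cccccccc}
r&\DC&\EC&\PO&\EQ&\TPP&\NTPP&\TPPi&\NTPPi\\ \hline
H_r&\alpha+\beta<0&\alpha+\beta\le0&\R^2&\alpha=\beta&\alpha\le\beta&
\alpha<\beta&\alpha\ge\beta&\alpha>\beta
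\end{array}
\]
A code of a network $\sigma$ on $V$ is then a map $p:V\to\R$ with
$(p(v),p(w))\in H_{\sigma(v,w)}$ for all $v,w\in V$.
\end{definition}

\begin{lemma}\label{extend}
Let $\sigma$ be a frame and $V\subseteq U$. Every code $p$ of the restriction of
$\sigma$ to $V$ extends to a code of $\sigma$.
\end{lemma}

\begin{proof}
For $\rcc$ we add one element $z$ at a time, as in Fourier--Motzkin elimination.
By (F1), the conditions on $p(z)$ are, for $v,w\in V$,
\[
p(z)\ge p(v)\ \text{ if }v\preceq z,\qquad
p(z)\le p(w)\ \text{ if }z\preceq w,\qquad
p(z)\le -p(w)\ \text{ if }z\parallel w,
\]
each strict when its atom is $\NTPP$ or $\DC$. Since $p$ is a code, (F2) and (F3)
show that each lower bound is at most each upper bound, and smaller if either of
the two is strict. So a value for $p(z)$ exists.

For the other RAs, let $\rho$ realise $\sigma$; we may assume $V\ne\emptyset$.
For $\cda$, the maps $\rho$ and $p$ order $V$ in the same way in each coordinate.
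Increasing bijections of the two axes therefore carry $\rho|_V$ to $p$. They
preserve atoms, so they carry $\rho$ to the required extension.

For $\cyc$, rotations preserve atoms, so we may assume $\rho(v_0)=p(v_0)=0$ for
some $v_0\in V$. The relation to $v_0$ then determines the half. Thus $\rho$ and
$p$ give $V$ the same halves, and hence the same order of offsets. An increasing
bijection of $[0,\pi)$, applied to offsets, carries $\rho|_V$ to $p$ and preserves
atoms, and we conclude as before.
\end{proof}

Let $K$ be a finite set of \emph{directions} that contains the abstract features
occurring in $U$. The words $s\in K^*$ are the nodes of a tree. We use the word
$sg$ as the variable for the value of $g$ at $s$.

\begin{theorem}\label{realise}
Let $(\sigma_s)_{s\in K^*}$ be frames such that $\sigma_{sf}$ $f$-follows
$\sigma_s$, for all $s$ and all abstract features $f\in K$. There is a map $\rho$
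from the variables to $\Delta$ such that $u\mapsto\rho(su)$ realises $\sigma_s$
for every $s$. For $\rcc$, the regions can be taken in any $\R^h$, $h\ge1$.
\end{theorem}

\begin{proof}
Regard $\sigma_s$ as a network on the \emph{window} $sU=\{su:u\in U\}$. Variables
in no window can be given any value, and we ignore them. The windows of $s$ and
of a child $sd$ meet in $\{sdu:du\in U\}$, and their networks agree there by
hypothesis. Since $fu\in U$ implies $u\in U$, the nodes whose windows contain a
given variable $tg$ form a path ending at $t$.

A \emph{global code} is a map on the variables which is a code on every window.
We claim that every code on a subset of one window $sU$ extends to a global code.
Extend it to $sU$ by Lemma~\ref{extend}, and visit the other nodes in order of
distance from $s$ in the undirected tree. When $t$ is reached, let $t_0$ be its
neighbour on the way to $s$. By the path property, the variables of $tU$ that
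already have values are those of $tU\cap t_0U$. These values form a code for
$\sigma_{t_0}$, hence for $\sigma_t$, on that set, and Lemma~\ref{extend} extends
them to $tU$. This proves the claim. Applied to the empty code, it proves the
theorem for $\cda$ and $\cyc$.

For $\rcc$, call the four points $(\pm1,\pm1)$ \emph{corners}. For each $s$, each
$v,w\in sU$ and each corner in $H_{\sigma_s(v,w)}$, the claim and (F1) give a
global code $p$ with $(p(v),p(w))$ equal to that corner. Arrange these countably
many codes, with repetitions, in a sequence $(p_j)_{j\in\mathbb Z}$ in which every
ordered pair of them occurs consecutively. Let $\varphi_v:\R\to\R$ take the value
$p_j(v)$ at each integer $j$ and be linear in between. Put
\[
O_v=\{y\in\R:\varphi_v(y)>0\},\qquad \rho(v)=\text{the closure of }O_v .
\]
The set $O_v$ is open, and is nonempty because $(1,1)\in H_{\EQ}$. So $\rho(v)$ is
a region, and $\varphi_v\ge0$ on it.

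Let $v,w\in sU$, $r=\sigma_s(v,w)$, $X=\rho(v)$ and $Y=\rho(w)$. The curve
$(\varphi_v,\varphi_w)$ stays in $H_r$ by convexity, and it runs along every
segment joining two corners in $H_r$. We check that $\at(X,Y)=r$.
\begin{enumerate}
\item $\EQ$. The two functions coincide, so $X=Y$.
\item $\DC$. They are never both nonnegative, so $X\cap Y=\emptyset$.
\item $\EC$. The open sets $O_v$ and $O_w$ are disjoint, so their closures have
  disjoint interiors. Halfway from $(1,-1)$ to $(-1,1)$ we get a point of
  $X\cap Y$.
\item $\NTPP$. We have $X\subseteq O_w\subseteq\inter Y$, and the corner $(-1,1)$
  gives a point of $Y\setminus X$.
\item $\TPP$. We have $X\subseteq Y$, and $(-1,1)$ gives a point of
  $Y\setminus X$. Halfway from $(-1,-1)$ to $(1,1)$ we get a point of $X$ that is
  a limit of points outside $Y$.
\item $\PO$. The corners $(1,1)$, $(1,-1)$ and $(-1,1)$ give points of
  $O_v\cap O_w$, $X\setminus Y$ and $Y\setminus X$.
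\end{enumerate}
The two converse atoms follow by exchanging $v$ and $w$. Finally, replacing each
region $X$ with $X\times\R^{h-1}$ changes no atom.
\end{proof}

\section{The satisfiability of a concept w.r.t.\ a weakly cyclic TBox}\label{time}

Fix a primed TBox $\TB$ and a concept $C$ with its negations pushed inwards. Let
$\sub$ consist of the subconcepts of $C$ and of the $E_B$, together with $B$ and
$B'$ for each defined $B$. Let $U$ consist of the chains of the input and their
nonempty suffixes. We consider only the names and roles of the input, adding a
role if there is none. Give each abstract feature $f$ the set of directions
$K_f=\{f\}$, and each general role $R$ a set $K_R$ of $2|\sub|$ new directions.
Let $K$ be the union of these sets.

\subsection{Evaluating concepts upwards}

A \emph{letter} $a$ consists of a set of unprimed concept names and a frame. It
gives a truth value to each literal in $\sub$. In an interpretation $\I$, each
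node $s$ has a letter $a(s)$: the names true at $s$, and the network realised by
$u\mapsto u^\I(s)$.

\begin{definition}[evaluation]
Suppose that a node has letter $a$, and that its successors are labelled with
subsets of $\sub$. The \emph{evaluation} at the node is the subset of $\sub$ that
contains:
\begin{enumerate}
\item[(E1)] a literal iff $a$ makes it true;
\item[(E2)] $D_1\sqcap D_2$ (resp.\ $D_1\sqcup D_2$) iff it contains both (resp.\
  at least one) of $D_1$, $D_2$;
\item[(E3)] $\exists R.D$ (resp.\ $\forall R.D$) iff $D$ is in the label of some
  (resp.\ every) $R$-successor;
\item[(E4)] $B'$ iff it contains $E_B$.
\end{enumerate}
We denote it by $\ev(a,(T_d)_d)$ when, for each $R$, the $R$-successors carry the
labels $T_d$, $d\in K_R$.
\end{definition}

Since primed names are guarded, (E1)--(E3) settle every $E_B$. Then (E4) settles
the primed names, and (E2) the remaining concepts. So the evaluation is uniquely
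defined, and it is monotone in the labels of the successors.

A \emph{labelling} $L$ of an interpretation maps its nodes to subsets of $\sub$.
Let $\Phi(L)(s)$ be the evaluation at $s$ when its successors are labelled by $L$,
and call $L$ \emph{stable} if $\Phi(L)=L$. Define
\[
L_0(s)=\emptyset,\qquad L_{j+1}=\Phi(L_j),\qquad
L_\infty(s)=\bigcup_jL_j(s).
\]
A subset of $\sub$ is \emph{balanced} if, for each defined $B$, it contains both
or neither of $B$ and $B'$.

\begin{lemma}\label{least}
In any interpretation $\I$, the labelling $L_\infty$ is the least stable one, and
$C\in L_\infty(s)$ iff $s\in C^\I$. Moreover, $\I$ is a model of $\TB$ iff every
$L_\infty(s)$ is balanced.
\end{lemma}

\begin{proof}
By monotonicity, the $L_j$ increase and lie below every stable labelling. At a
node and its finitely many children they are eventually constant, so $L_\infty$
is stable.

For a family $X=(X_B)_B$, put $L^X(s)=\{D\in\sub:s\in D^{\I,X}\}$. The labellings
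that obey (E1)--(E3) at every node are exactly the $L^X$: take
$X_B=\{s:B'\in L(s)\}$ and use induction on concepts. Such a labelling obeys (E4)
iff $\Gamma(X)=X$. Since $L^X$ is monotone in $X$, we get $L_\infty=L^X$ for the
least fixed point $X$ of $\Gamma$. Both remaining assertions follow, because $C$
contains no primes, and all $L^X(s)$ are balanced iff $X_B=B^\I$ for all $B$.
\end{proof}

\subsection{Eliminating types}

\begin{definition}[confirmed type]
A \emph{type} is a pair $(a,T)$ of a letter and a balanced set. From a set $S$ of
types, triples $(a,T,F)$ with $(a,T)\in S$ are derived by two rules:
\begin{enumerate}
\item[(D1)] derive $(a,T,\emptyset)$;
\item[(D2)] from triples $(a_d,T_d,F_d)$, $d\in K$, derive $(a,T,F)$ provided that
  \[ T=\ev(a,(T_d)_d),\qquad F=\ev(a,(F_d)_d), \]
  and the frame of $a_f$ $f$-follows that of $a$ for each abstract feature $f$.
\end{enumerate}
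A type $(a,T)\in S$ is \emph{confirmed} if $(a,T,T)$ has a derivation ending with
(D2). We write $G(S)$ for the set of confirmed types.
\end{definition}

\begin{theorem}\label{types}
$C$ is satisfiable w.r.t.\ $\TB$ iff some set $S$ of types with $G(S)=S$ contains
a type $(a,T)$ with $C\in T$.
\end{theorem}

\begin{proof}
Let $\I$ be a model with $C^\I\ne\emptyset$, and let $S$ be the set of all pairs
$(a(s),L_\infty(s))$. By Lemma~\ref{least} these are types, and one of them
contains $C$. We show by induction on $j$ that
\[ (a(s),L_\infty(s),L_j(s)) \]
is derivable for every node $s$, by (D2) if $j\ge1$. For large $j$ this confirms
the type of $s$, so that $G(S)=S$.

The case $j=0$ is (D1). To pass from $j$ to $j+1$, choose an $R$-successor $s_d$
of $s$ for each $R$ and each $d\in K_R$, with repetitions allowed. For an abstract
feature there is only one choice. For a general role $R$, and for each of the two
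labellings $L_\infty$ and $L_j$, include a witness for each $\exists R.D\in\sub$
that has one, and a counterexample to each $\forall R.D\in\sub$ that has one.
There are enough directions for this. Then $\ev(a(s),(L(s_d))_d)=\Phi(L)(s)$ for
both labellings $L$. The condition on frames holds because
$(fu)^\I(s)=u^\I(s_f)$. So (D2), applied to the triples of the nodes $s_d$, gives
$(a(s),L_\infty(s),L_{j+1}(s))$.

Conversely, let $G(S)=S$. For each type in $S$, fix a derivation that confirms it,
and call this its \emph{block}. A block is a finite tree whose root is an internal
node, and whose internal nodes have one child per direction. Start with the block
of a type containing $C$, and repeatedly identify each leaf with the root of a new
copy of the block of its type. This gives every $s\in K^*$ a type $(a_s,T_s)$, and
makes $s$ an internal node of exactly one block.

Define $\I$ on $K^*$ as follows. The $R$-successors of $s$ are the $sd$ with
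$d\in K_R$. The names true at $s$ are those of $a_s$. Finally $g^\I(s)=\rho(sg)$,
where $\rho$ is given by Theorem~\ref{realise} for the frames of the $a_s$.
Symbols outside the input are interpreted arbitrarily. Then $u^\I(s)=\rho(su)$ for
$u\in U$, so $a(s)=a_s$.

By (D2), the labelling $s\mapsto T_s$ is stable, whence
$L_\infty(s)\subseteq T_s$. Within a block, the third component $F$ at a node $s$
satisfies $F\subseteq L_\infty(s)$. This holds at the leaves, where $F=\emptyset$,
and it passes upwards because evaluation is monotone and $L_\infty$ is stable. At
the root of the block $F=T_s$. Hence $L_\infty(s)=T_s$ at the root of every block,
and therefore also at the leaves of every block. Two stable labellings that agree
on the leaves of a block agree throughout it. So $L_\infty(s)=T_s$ for all $s$.
These sets are balanced, and Lemma~\ref{least} shows that $\I$ is a model in which
$C$ holds at the root.
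\end{proof}

\begin{corollary}\label{main}
Let $x\in\{\rcc,\cda,\cyc\}$. Satisfiability of an $\xdl$ concept w.r.t.\ a weakly
cyclic TBox, or a primed TBox, is decidable in deterministic exponential time. In
particular, it is decidable in nondeterministic exponential time.
\end{corollary}

\begin{proof}
Pass to a primed TBox. Start with the set $S$ of all types, and replace $S$ with
$G(S)\subseteq S$ until nothing changes. As $G$ is monotone, the final set is the
largest with $G(S)=S$. Accept iff one of its types contains $C$. This is correct
by Theorem~\ref{types}.

For an input of length $n$ we have $|\sub|,|U|=O(n)$ and $|K|=O(n^2)$. There are
$M=2^{O(n^3)}$ triples, and so at most $M^{|K|+1}$ instances of (D2). Computing
$G(S)$ takes at most $M+1$ passes through these instances, and $G$ is applied at
most $M+1$ times. The total time is $2^{O(n^5)}$.
\end{proof}

\section{Discussion 1: weak alternating automata}\label{automata}

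The emptiness problem to which \cite{Isli03} reduces satisfiability is itself
covered by Corollary~\ref{main}. A weak alternating automaton \cite{MSS92} with
spatial constraints has its states divided into partially ordered classes, each
accepting or rejecting. The transition $\delta(q)$ is a positive Boolean
combination of literals, whose chains are formed from directions, and of moves
$(d,r)$, where the class of the state $r$ is at most that of $q$. In a run, each
copy of the automaton chooses a disjunct of the disjunctive form of $\delta(q)$
whose literals are true, and makes all its moves. The run is accepting if every
infinite history ends in an accepting class.

\begin{corollary}
For $x\in\{\rcc,\cda,\cyc\}$, emptiness of such an automaton is decidable in
deterministic exponential time.
\end{corollary}

\begin{proof}
Take the directions as abstract features, and the states as defined names with
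axioms $q\doteq\delta(q)$. A move $(d,r)$ is written $\exists d.r'$ if $q$ and $r$
lie in the same rejecting class, and $\exists d.r$ otherwise. We show that the
automaton accepts some tree iff its initial state is satisfiable w.r.t.\ this
primed TBox.

Given an accepted tree, let $q^\I$ be the set of nodes from which there is an
accepting run starting in $q$. This family is a fixed point of $\Gamma$. In an
accepting run from state $q$ at node $s$, the part reached by primed moves alone
is finite, by K\"onig's lemma. Induction on its height puts $s$ in the
$q$-component of the least fixed point. So $\I$ is a model.

Conversely, take the model built in Theorem~\ref{types}, with $K$ the directions
of the automaton. By finite branching, $(q^\I)_q$ is the union of the stages
$\Gamma^j(\emptyset)$. Let a copy in state $q$ at a node $s\in q^\I$ choose a
disjunct that puts $s$ in the $q$-component at the earliest stage. Each move
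$(d,r)$ then leads to a node of $r^\I$, and primed moves lower the stage. So no
history stays in a rejecting class for ever.
\end{proof}

\section{Discussion 2: the limits of the result}

The bound of Corollary~\ref{main} is optimal. Satisfiability in CTL is
\textsc{ExpTime}-hard, and every satisfiable CTL formula has a finite model
\cite{Emerson90}. Unravelling that model and duplicating subtrees gives a full
$k$-ary tree model. Now CTL is generated by the Boolean connectives, $\mathsf{EX}$
and the two \emph{until} operators. With one general role $R$, the operator
$\mathsf{EX}$ is $\exists R$, and the \emph{until} operators are the eventualities
\[
B\doteq B_\psi\sqcup(B_\phi\sqcap\exists R.B)\qquad\text{and}\qquad
B\doteq B_\psi\sqcup(B_\phi\sqcap\forall R.B).
\]
This translation, essentially that of \cite{Isli03}, has linear size. So our
problem is \textsc{ExpTime}-complete for each of the three RAs.

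Reading nodes as intervals and roles as the \emph{meets} relation, as proposed in
\cite{Isli03}, changes neither the trees nor the truth conditions, so the result
holds for that reading too. The further suggestion, in Discussion~3 of
\cite{Isli03}, that decidability extends to every admissible concrete domain
fails for a well-known reason (compare \cite{Lutz02}). The integers with the
predicates $y=0$, $z=y$, $z=y+1$, the universal predicate, and their complements
form an admissible domain. Over it, a concept $\mathit{Step}$ can say that a
two-counter machine has not halted and that the $f$-successor holds its next
configuration. The noneventuality $B\doteq\mathit{Step}\sqcap\exists f.B$ then
expresses nontermination, which is undecidable.

\section{Conclusion}

We have proved that satisfiability of an $\xdl$ concept w.r.t.\ a weakly cyclic
TBox, in the sense of Definition~\ref{sat} or of Remark~\ref{readings}, is
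\textsc{ExpTime}-complete for $x\in\{\rcc,\cda,\cyc\}$. The infinite CSP is solved
by a greedy choice of numbers, followed for $\rcc$ by linear interpolation. The
eventualities are checked by applying one monotone evaluation map to two
labellings of a finite tree. The temporal argument uses the concrete domain only
through the list of frames and Theorem~\ref{realise}, so it can be reused for any
other RA for which these are available.

\begin{thebibliography}{99}
\small

\bibitem{BH91} F.~Baader and P.~Hanschke. A scheme for integrating concrete
domains into concept languages. In \emph{Proc.\ IJCAI}, 1991.

\bibitem{BC02} P.~Balbiani and J.-F.~Condotta. Computational complexity of
propositional linear temporal logics based on qualitative spatial or temporal
reasoning. In \emph{Proc.\ FroCoS}, 2002.

\bibitem{BW11} M.~Bodirsky and S.~W\"olfl. RCC8 is polynomial on networks of
bounded treewidth. In \emph{Proc.\ IJCAI}, 2011.

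\bibitem{BDK24} S.~Borgwardt, F.~De Bortoli and P.~Koopmann. The precise
complexity of reasoning in $\mathcal{ALC}$ with $\omega$-admissible concrete
domains. In \emph{Proc.\ DL}, 2024. Extended version, arXiv:2405.19096.

\bibitem{DD07} S.~Demri and D.~D'Souza. An automata-theoretic approach to
constraint LTL. \emph{Information and Computation} 205, 2007.

\bibitem{DG26} S.~Demri and T.~Gu. Robustness of constraint automata for
description logics with concrete domains. arXiv:2601.19644, 2026.

\bibitem{Emerson90} E.~A.~Emerson. Temporal and modal logic. In \emph{Handbook of
Theoretical Computer Science}, vol.~B. Elsevier, 1990.

\bibitem{EH85} E.~A.~Emerson and J.~Y.~Halpern. Decision procedures and
expressiveness in the temporal logic of branching time. \emph{Journal of Computer
and System Sciences} 30, 1985.

\bibitem{Frank92} A.~U.~Frank. Qualitative spatial reasoning about distances and
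directions in geographic space. \emph{Journal of Visual Languages and Computing}
3, 1992.

\bibitem{GL88} M.~Gelfond and V.~Lifschitz. The stable model semantics for logic
programming. In \emph{Proc.\ ICLP/SLP}, 1988.

\bibitem{HSE16} D.~Hausmann, L.~Schr\"oder and C.~Egger. Global caching for the
alternation-free $\mu$-calculus. In \emph{Proc.\ CONCUR}, 2016. arXiv:1609.06379.

\bibitem{Huang12} J.~Huang. Compactness and its implications for qualitative
spatial and temporal reasoning. In \emph{Proc.\ KR}, 2012.

\bibitem{Isli03} A.~Isli. Bridging the gap between modal temporal logics and
constraint-based QSR as an $\alcd$ spatio-temporalisation with weakly cyclic
TBoxes. arXiv:cs/0307040, 2003.

\bibitem{Isli20a} A.~Isli. A spatio-temporalisation of $\alcd$ and its translation
into alternating automata augmented with spatial constraints. arXiv:2002.12760,
2020.

\bibitem{Isli20b} A.~Isli. B\"uchi automata augmented with spatial constraints:
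simulating an alternating with a nondeterministic and deciding the emptiness
problem for the latter. arXiv:2002.11510, 2020.

\bibitem{IC00} A.~Isli and A.~G.~Cohn. A new approach to cyclic ordering of 2D
orientations using ternary relation algebras. \emph{Artificial Intelligence} 122,
2000.

\bibitem{Lutz02} C.~Lutz. \emph{The Complexity of Description Logics with Concrete
Domains}. PhD thesis, RWTH Aachen, 2002.

\bibitem{LM07} C.~Lutz and M.~Mili\v{c}i\'c. A tableau algorithm for description
logics with concrete domains and general TBoxes. \emph{Journal of Automated
Reasoning} 38, 2007.

\bibitem{LW06} C.~Lutz and F.~Wolter. Modal logics of topological relations.
\emph{Logical Methods in Computer Science} 2, 2006. arXiv:cs/0605064.

\bibitem{MH84} S.~Miyano and T.~Hayashi. Alternating finite automata on
$\omega$-words. \emph{Theoretical Computer Science} 32, 1984.

\bibitem{MSS92} D.~E.~Muller, A.~Saoudi and P.~E.~Schupp. Alternating automata,
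the weak monadic theory of trees and its complexity. \emph{Theoretical Computer
Science} 97, 1992.

\bibitem{Pratt79} V.~R.~Pratt. Models of program logics. In \emph{Proc.\ FOCS},
1979.

\bibitem{RCC92} D.~A.~Randell, Z.~Cui and A.~G.~Cohn. A spatial logic based on
regions and connection. In \emph{Proc.\ KR}, 1992.

\bibitem{RN99} J.~Renz and B.~Nebel. On the complexity of qualitative spatial
reasoning: a maximal tractable fragment of the Region Connection Calculus.
\emph{Artificial Intelligence} 108, 1999.

\bibitem{Schild94} K.~Schild. Terminological cycles and the propositional
$\mu$-calculus. In \emph{Proc.\ KR}, 1994.

\end{thebibliography}
\end{document}
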